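# Three Parities Separate Generating Circuits from Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits (PGCs) are known to be strictly more expressive efficient than decomposable probabilistic circuits (PCs). We give a short, self-contained proof with the largest possible gap: size $O(n)$ against size $2^{\Omega(n)}$ on $n$ binary variables. The separating distribution is uniform over the assignments on which three quadratic forms over $\mathbb F_2$ agree. Its PGC comes from a one-line recursion on trees, and the lower bound comes from a dimension count and a union bound. The construction is a parity variant of a recent one by Arenas, Broadrick, Liew and Van den Broeck.

## 1 Introduction

A tractable probabilistic model is useful only for the distributions that it can write down compactly, so model classes are compared by their *expressive efficiency*. Zhang et al. (2021) introduced probabilistic generating circuits (PGCs) and showed, in their Theorem 2, that PGCs are exponentially more expressive efficient than decomposable probabilistic circuits (PCs). Their proof passes through determinantal point processes. It quotes the lower bound from Martens & Medabalimi (2014) and Zhang et al. (2020), and it takes the upper bound from a division-free determinant algorithm.

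Behind the theorem is the power of subtraction in arithmetic circuits (Valiant, 1980). We know of three arguments that reach a lower bound of $2^{\Omega(n)}$ on $n$ variables.

- Chattopadhyay et al. (2022) use spanning trees. Their counting is short, but it relies on spectral expanders, the expander mixing lemma, the matrix-tree theorem and circuits for the determinant.
- Cavalar et al. (2025) lift the communication lower bound for unique disjointness to an expander, using a specially built hard distribution. Gonçalves & Zuidberg Dos Mártires (2026) carry this result over to PCs.
- Arenas et al. (2026), the closest work to ours, three-color the edges of a cubic expander and accept a vertex set if it induces either all three colors or none. Their upper bound is elementary and linear. Their lower bound adapts the one for independent sets of expanders, which form an exponentially small part of the support.

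This leads to the question we address: *Can the full separation be proved from first principles, using only counting and linear algebra?*

We keep the central idea of Arenas et al., which is to ask that three bits agree when any two of them are easy to compute together. Our observation is that each bit should record the *parity* of the number of induced edges of a color, rather than their presence. With presence, fixing one induced edge of each color already forces acceptance. The support then contains huge product sets, and counting its points proves nothing. With parity, the support fills at least a quarter of the cube, while a dimension count shows that every balanced product set inside it is exponentially small. We also take the three color classes to be two paths and a matching. Any two of them form a forest, and one random permutation supplies all the expansion we need.

Section 2 defines the models and states the theorem. Section 3 presents the distribution and its PGC, and Section 4 gives the lower bound. Section 5 concludes. Appendix A proves every auxiliary statement, so citations serve only as credit.

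## 2 Generating Circuits and Probabilistic Circuits

This section recalls the two models, as defined by Zhang et al. (2021), and settles the easy direction of the comparison.

### 2.1 Two Circuit Representations

A *circuit* is a rooted directed acyclic graph whose internal nodes are weighted sums and products. Its *size* is its number of edges. We write $[n]=\{1,\dots,n\}$ and, for $x\in\{0,1\}^n$, $z^x=\prod_i z_i^{x_i}$.

**Definition 1.** A *PGC* is a circuit with real weights whose leaves are indeterminates $z_i$ or real constants. It represents a distribution $\Pr$ on $\{0,1\}^n$ if its root computes the *generating polynomial* $\sum_x \Pr(x)z^x$.

**Definition 2.** A *PC* is a circuit $\mathscr A$ with nonnegative weights whose leaves are $X_i$, $\overline{X_i}$ or nonnegative constants. Its value $\mathscr A(x)$ is obtained by setting $X_i=x_i$ and $\overline{X_i}=1-x_i$. It represents $\Pr(x)\propto\mathscr A(x)$, and its *support* is $\{x:\mathscr A(x)>0\}$.

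The *scope* of a node is the set of indices of the variables at or below it. A PC is *decomposable* if the children of each product have pairwise disjoint scopes.

### 2.2 PGCs Simulate Decomposable PCs

Call a decomposable PC *normal* if its root has scope $[n]$, each product has at most two children, and the children of each sum all have the same scope.

**Proposition 1.** *A decomposable PC of size $s$ on $n$ variables can be converted into a normal PC, and also into a PGC, of size $O(n(s+1))$ that represents the same distribution.*

The first conversion is the usual smoothing (Darwiche, 2001), and the second is the substitution of leaves observed by Zhang et al. (2021). The main theorem says that no efficient conversion exists in the other direction.

**Theorem 1.** *PGCs are strictly more expressive efficient than decomposable PCs. Specifically, for every sufficiently large $n$ there is a distribution on $n$ binary variables that has a PGC of size $O(n)$, while every decomposable PC with the same support has size $2^{\Omega(n)}$.*

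The next two sections establish the two size bounds in turn.

## 3 PGCs Represent Agreeing Parities

We now define the separating distribution and write its generating polynomial as a sum of four easy terms.

### 3.1 The Agreement Distribution

Let $m=\lfloor n/2\rfloor\ge2$, and let $\pi$ be a permutation of $[m]$, to be chosen in Section 4. The graph $G_\pi$ on $[n]$ consists of two paths and a matching between them:

$$
\begin{aligned}
E_1&=\{\{i,\,i+1\}: 1\le i<m\},\\
E_2&=\{\{m+i,\,m+i+1\}: 1\le i<m\},\\
E_3&=\{\{i,\,m+\pi(i)\}: 1\le i\le m\}.
\end{aligned}
$$

Every degree is at most three. If $n$ is odd, vertex $n$ is isolated. For a set of edges $H$, put

$$q_H(x)=\sum_{\{i,j\}\in H}x_ix_j \pmod 2,$$

and abbreviate $q_{E_c}$ to $q_c$.

**Definition 3.** The *agreement distribution* $\Pr_\pi$ is the uniform distribution on

$$F=\{x\in\{0,1\}^n:\ q_1(x)=q_2(x)=q_3(x)\}.$$

For example, take $n=4$ and let $\pi$ be the identity. Then $q_1=x_1x_2$, $q_2=x_3x_4$ and $q_3=x_1x_3+x_2x_4$. From Figure 1, the generating polynomial is $\frac17(1+z_1+z_2+z_3+z_4+z_1z_4+z_2z_3)$.

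| | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| 00 | **000** | **000** | **000** | 010 |
| 01 | **000** | 001 | **000** | 011 |
| 10 | **000** | **000** | 001 | 011 |
| 11 | 100 | 101 | 101 | 110 |

*Figure 1. The bits $(q_1,q_2,q_3)$ in the example, with rows indexed by $(x_1,x_2)$ and columns by $(x_3,x_4)$. The bold entries form $F$.*

### 3.2 Summing over Forests

Among three bits, either all three pairs agree or exactly one pair does. The indicator function of $F$ is therefore

$$\tfrac14\left(1+(-1)^{q_1+q_2}+(-1)^{q_1+q_3}+(-1)^{q_2+q_3}\right).$$

Writing $g_H=\sum_x(-1)^{q_H(x)}z^x$, we obtain

$$\sum_{x\in F}z^x=\tfrac14\left(g_\emptyset+g_{E_1\cup E_2}+g_{E_1\cup E_3}+g_{E_2\cup E_3}\right).\tag{1}$$

All four edge sets are forests. Indeed, $E_1\cup E_2$ is a pair of disjoint paths, and each of the last two sets is a path with one leaf attached to every vertex.

**Lemma 1.** *If $H$ is a forest on $[n]$, then $g_H$ has a circuit of size $O(n)$, and $g_H(1,\dots,1)\ge0$.*

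Dividing Equation 1 by the constant $|F|$ thus gives a linear-size PGC. Setting every $z_i=1$ in Equation 1 bounds $|F|$ from below, since $g_\emptyset(1,\dots,1)=2^n$. This proves the following.

**Proposition 2.** *For every $\pi$, the distribution $\Pr_\pi$ has a PGC of size $O(n)$, and $|F|\ge2^{n-2}$.*

## 4 PCs for Agreeing Parities Are Large

We have seen that $F$ is large. We next show that a small PC would cover $F$ by a few product sets, each of which is tiny.

### 4.1 From Circuits to Rectangles

**Definition 4.** Let $S\subseteq[n]$ and $T=[n]\setminus S$. A *rectangle over $S$* is a set $A\times B$ with $A\subseteq\{0,1\}^S$ and $B\subseteq\{0,1\}^T$. An edge *crosses* $S$ if it has exactly one endpoint in $S$. The set $S$ is *balanced* if $m/3\le|S\cap[m]|\le2m/3$.

In Figure 1, for instance, rows $00,01$ and columns $00,10$ form a rectangle over $\{1,2\}$ that lies inside $F$.

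**Lemma 2.** *The support of a normal PC with $N$ nodes is a union of at most $N$ rectangles, each over a balanced set.*

This is the standard link between decomposable circuits and rectangle covers (see Bova et al., 2016). Different rectangles may use different sets $S$.

### 4.2 Every Balanced Rectangle Is Small

**Lemma 3.** *If $k$ edges of $G_\pi$ cross $S$, then every rectangle over $S$ contained in $F$ has at most $2^{\,n-2k/27}$ points.*

The reason is that each form $q_c+q_d$ vanishes on the rectangle, which imposes an orthogonality relation between its two sides. This is the textbook argument for the inner product function (Kushilevitz & Nisan, 1997). Using an expanding graph to make such an argument work for all balanced partitions is also a known device (e.g., Hayes, 2011). Here the expansion comes from a union bound in the style of Pinsker (1973).

**Lemma 4.** *For every $m>30$ there is a permutation $\pi$ such that more than $m/30$ edges of $G_\pi$ cross every balanced set.*

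We can now finish the proof of Theorem 1. Fix $\pi$ as in Lemma 4. By Proposition 2, $\Pr_\pi$ has a PGC of size $O(n)$. Suppose that a decomposable PC of size $s$ has support $F$. By Proposition 1 and Lemma 2, $F$ is a union of $N=O(n(s+1))$ rectangles over balanced sets. By Lemmas 3 and 4, each has at most $2^{\,n-m/405}$ points. Hence

$$2^{n-2}\le|F|\le N\cdot2^{\,n-m/405}.$$

So $N\ge2^{m/405-2}$, and $s=2^{\Omega(n)}$. ∎

Two remarks put the construction in context.

1. It matters that we ask only for agreement. Requiring $q_1=q_2=q_3=0$ would bring the term $g_{E_1\cup E_2\cup E_3}$ into Equation 1, and Lemma 1 does not apply to that term.

2. All but an exponentially small fraction of permutations satisfy Lemma 4, but we do not exhibit one. Theorem 1 does not ask for an explicit family. To obtain one, take an explicit bipartite expander of constant degree $d$ (see Hoory et al., 2006), and let its vertices play the role of $[m]$. Replace each edge by a path colored $1,2,3$ from left to right. Any two colors form a forest, and each crossing edge of the expander leaves a crossing edge on its path. The rest of the proof is unchanged, with $3d^2$ in place of $27$.

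## 5 Conclusion and Perspectives

We separated PGCs from decomposable PCs using the agreement of three parities. Subtraction lets a PGC treat the three edge sets two at a time, so that it only ever meets forests. In a PC, each rectangle must respect all three at once. The resulting gap is optimal up to the constant in the exponent, since every distribution has a decomposable PC of size $O(n2^n)$. We have not optimized that constant, and it would be interesting to know how close to $1$ it can be for distributions with polynomial-size PGCs.

## References

Arenas, M., Broadrick, O., Liew, V., and Van den Broeck, G. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

Cavalar, B., Fabris, T. B., Mukhopadhyay, P., Srinivasan, S., and Yehudayoff, A. Negations are powerful even in small depth. arXiv:2512.19515, 2025.

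Chattopadhyay, A., Datta, R., Ghosal, U., and Mukhopadhyay, P. Monotone complexity of spanning tree polynomial re-visited. In *ITCS*, 2022. arXiv:2109.06941.

Darwiche, A. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics*, 11, 2001.

Gonçalves, J. R. L. and Zuidberg Dos Mártires, P. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.

Hayes, T. P. Separating the k-party communication complexity hierarchy: an application of the Zarankiewicz problem. *Discrete Mathematics and Theoretical Computer Science*, 13, 2011.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Martens, J. and Medabalimi, V. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

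Pinsker, M. S. On the complexity of a concentrator. In *7th International Teletraffic Congress*, 1973.

Valiant, L. G. Negation can be exponentially powerful. *Theoretical Computer Science*, 12, 1980.

Zhang, H., Holtzen, S., and Van den Broeck, G. On the relationship between probabilistic circuits and determinantal point processes. In *UAI*, 2020.

Zhang, H., Juba, B., and Van den Broeck, G. Probabilistic generating circuits. In *ICML*, 2021. arXiv:2102.09768.

## A Proofs

**Proof for Proposition 1.** Whenever a child of a sum lacks an index $i$ in the scope of that sum, multiply its contribution by $X_i+\overline{X_i}$, which has value $1$. Pad the root to scope $[n]$ in the same way, and split larger products into binary ones. The result is an equivalent normal PC of size $O(n(s+1))$.

Now replace each $X_i$ by $z_i$ and each $\overline{X_i}$ by $1$. A node $u$ with scope $S$ then computes $\sum_{x\in\{0,1\}^S}u(x)z^x$. This holds at the leaves. It passes through sums because their children have equal scopes, and through products because their children have disjoint scopes. Scaling the root by $1/\sum_x\mathscr A(x)$ gives the PGC. ∎

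**Proof for Lemma 1.** Root each tree of $H$, counting isolated vertices as trees. Let $g_v^+$ be the polynomial defined like $g_H$, but on the vertices and edges of the subtree rooted at $v$. Let $g_v^-$ be $g_v^+$ with $z_v$ replaced by $-z_v$. Splitting on the value of $x_v$ gives

$$g_v^{\pm}=\prod_w g_w^+\ \pm\ z_v\prod_w g_w^-,$$

where $w$ ranges over the children of $v$ and empty products equal $1$. The polynomial $g_H$ is the product of $g_v^+$ over the roots. Each vertex has at most one parent, so these equations form a circuit of size $O(n)$. At $z=(1,\dots,1)$, they give $0\le g_v^-\le g_v^+$ by induction, and so $g_H(1,\dots,1)\ge0$. ∎

**Proof for Lemma 2.** For each $x$ in the support, fix a walk down from the root through nodes that are positive at $x$. At a sum, follow an edge of positive weight to a positive child. At a product, all children are positive, and we move to one whose scope has the most elements of $[m]$.

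The number of elements of $[m]$ in the current scope starts at $m$. It is unchanged at sums, falls by at most half at products, and is at most $1$ at a leaf. Stop the first time it is at most $2m/3$. The scope of the stopping node is then balanced.

Suppose that $x$ and $x'$ stop at the same node $u$, with scope $S$. Let $y$ agree with $x'$ on $S$ and with $x$ elsewhere. Then $u(y)=u(x')>0$. At each product above $u$ on the walk of $x$, the other child, if there is one, has scope disjoint from $S$. It therefore has the same positive value at $y$ as at $x$. So positivity propagates up the walk, and $y$ is in the support.

Let $K_u$ be the set of assignments that stop at $u$. We have shown that the rectangle $K_u|_S\times K_u|_{[n]\setminus S}$ lies in the support. It contains $K_u$, so these rectangles, one per stopping node, cover the support. ∎

**Proof for Lemma 3.** Let $A\times B\subseteq F$ be a nonempty rectangle over $S$, and let $T=[n]\setminus S$. One of the three sets $H=E_c\cup E_d$ with $c\ne d$ contains at least $2k/3$ crossing edges. Let $M\in\mathbb F_2^{S\times T}$ have $M_{ij}=1$ exactly when $\{i,j\}\in H$, and let $r$ be its rank.

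Every row and column of $M$ has at most three ones. Hence $r$ rows that span the row space have ones in at most $3r$ columns, and all other columns of $M$ are zero. So $M$ has at most $9r$ ones, which gives $r\ge2k/27$.

The form $q_H=q_c+q_d$ vanishes on $A\times B$, and

$$q_H(a,b)=q_H(a,0)+a^{\top}Mb+q_H(0,b).$$

Fix $(a_0,b_0)\in A\times B$. Adding this identity at the four points $(a,b)$, $(a,b_0)$, $(a_0,b)$ and $(a_0,b_0)$ gives

$$(a+a_0)^{\top}M(b+b_0)=0\qquad\text{for all }a\in A,\ b\in B.$$

Let $U$ and $W$ be the spans of $A+a_0$ and $B+b_0$. Then $U$ is orthogonal to $MW$, so $\dim U\le|S|-\dim MW$. The kernel of $M$ has dimension $|T|-r$, so $\dim W\le|T|-r+\dim MW$. Adding these inequalities, we get

$$|A|\,|B|\le2^{\dim U+\dim W}\le2^{\,n-r}\le2^{\,n-2k/27}.\qquad∎$$

**Proof for Lemma 4.** For $I\subseteq[m]$, let $\partial I$ be the set of $i\in[m-1]$ such that exactly one of $i,i+1$ lies in $I$. Call a triple $(I,J,D)$ of subsets of $[m]$ *bad* if

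$$m/3\le|I|\le2m/3\qquad\text{and}\qquad|\partial I|+|\partial J|+|D|\le m/30.$$

Given $S\subseteq[n]$, put $I=S\cap[m]$ and $J=\{j\in[m]:m+j\in S\}$. Exactly $|\partial I|+|\partial J|+|\pi(I)\triangle J|$ edges cross $S$. So if $\pi$ fails the lemma, then $\pi(I)=J\triangle D$ for some bad triple.

A triple is determined by $\partial I$, $\partial J$, $D$ and the two bits recording whether $1\in I$ and whether $1\in J$. Using $\sum_{j\le t}\binom \ell j\le(e\ell/t)^t$ for $0<t\le \ell$, and $90e<2^8$, the number of bad triples is at most

$$4\sum_{j\le m/30}\binom{3m}{j}\le4\,(90e)^{m/30}\le4\cdot2^{4m/15}.$$

Now choose $\pi$ uniformly at random. For a fixed bad triple, $\pi(I)$ is uniform among

$$\binom m{|I|}\ge2^{\min(|I|,\,m-|I|)}\ge2^{m/3}$$

sets, so it equals $J\triangle D$ with probability at most $2^{-m/3}$. By the union bound, $\pi$ fails with probability at most $4\cdot2^{-m/15}$, which is less than $1$ for $m>30$. ∎
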